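# Deducing Truth without Learning the Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three agents report independently on events drawn from an unknown distribution $p$ on $L$ letters, each through an unknown noisy channel. If the channels are invertible, the law of the reports determines $p$ up to a permutation. How many observations does it take to find it?

We show that if the singular values of the channels lie in $[1/\kappa,\kappa]$, then $(\kappa/\varepsilon)^{O(1)}L/\log L$ observations suffice to estimate $p$ up to a permutation, and its entropy, to within $\varepsilon$ in polynomial time. For fixed $\kappa$ and small fixed $\varepsilon$ this is optimal, since order $L/\log L$ is needed even without noise. Learning one of the channels can require order $L^2$ observations.

We also treat channels that are only well invertible on average. There the same bound holds for the distance to uniformity and, if all nonzero masses are at least $1/L$, for the support size. The full distribution then requires at least order $L$ observations.

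## I. Introduction

How long must we listen to unreliable witnesses before we know the statistics of what they saw?

Nötzel and Swetly [1] model such witnesses by a *dependent component system*. An event is drawn from a distribution $p$ on $L$ letters. Each agent receives a copy and passes it through an unknown channel, independently of the others. They show that three invertible channels suffice: the joint law of the reports then determines $p$ up to a permutation. They regard this as a first step towards hypothesis testing under unknown noise, and leave open both the stability of the inversion and the design of optimal procedures.

Their problem is asymmetric. The object of interest is the unlabeled distribution $p$, while the channels, with about $3L^2$ parameters, are a nuisance. The known ways of inverting the system nevertheless recover $p$ together with the channels. We ask whether this is necessary:

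*Can the truth be deduced before the agents have been learned?*

Without noise, the unlabeled distribution can be estimated to small constant accuracy from order $L/\log L$ samples, and from no fewer [8], [12]. At that sample size most letters have never occurred. Nothing has been observed about how an agent treats them, and even the agents' names for them cannot be matched up.

*We prove that order $L/\log L$ observations still suffice under unknown noise, provided the singular values of the three channels are bounded above and below by constants. No assumption is made on $p$. The agents may use different vocabularies and may be wrong most of the time.*

For such channels, unknown noise therefore costs a factor that does not depend on the alphabet size. The factor we obtain is a large power of the singular value bound and of the inverse accuracy. We have not optimized it.

**Outline of the paper.** Section II explains the approach and provides a perturbation lemma. Section III defines the classes of channels. The results are stated in Section IV and proved in Section V. The appendix applies them to hypothesis testing, and Section VII lists open problems.

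### Historical notes and related approaches

Identifiability from three views goes back to Kruskal [2]; see also [3]. In crowdsourcing the model is named after Dawid and Skene [4]. Tensor methods [5], [6] estimate all its parameters from a number of observations polynomial in $L$, $1/\min_xp(x)$ and the conditioning. For example, the bound in [6, Theorem 1] exceeds $L^5$. The recent work [7] studies optimal estimation of the output law itself.

Sublinear estimation from clean samples at the rate $L/\log L$ is due to Valiant and Valiant [8], with sharp rates in [9]–[12]. Support estimation under a specific model of sampling artifacts is treated in [13]. For latent variable models, Huang, Kakade, Kong and Valiant [14] show that two hidden states can already rule out sublinear testing. They ask which structured settings make testing easier than learning. Our results exhibit one, and our Theorem 4(b) adapts their obstruction. We know of no earlier $o(L)$ bound for a source seen through general unknown well-conditioned channels.

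Several tools are borrowed. The symmetrization of three views is from the tensor literature [5]. Combining a pilot sample with unbiased estimation of a polynomial is from [9], [10]. Estimating a spectrum through traces, without estimating the matrix, follows Kong and Valiant [15]. Our measure of matrix error is a finite-dimensional form of convergence in measure [16], and our unbiased estimator is a polar form [17]. The new steps are a matrix that counts the hidden letters above a given probability, and a polynomial approximation of that count whose degree does not depend on the alphabets.

## II. Notation, motivation and matrix framework

### A. Notation

We write $[L]=\{1,\dots,L\}$ and use natural logarithms. The decreasing rearrangement of $p$ is $p^\downarrow$, its entropy is $H(p)$, and its *counting function* is
$$\nu(s)=\#\{x:p(x)>s\}.$$
A channel $W$ from $[L]$ to a finite set is a column-stochastic matrix with entries $w(y|x)$. It has $L$ singular values, the square roots of the eigenvalues of $W^\top W$.

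The operator, Frobenius and trace norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The pseudoinverse is $X^+$, the entrywise product is $X\circ Y$, and $e_x$ is a unit coordinate vector. We use three standard facts [18]:

- $\|X\circ Y\|\le\|X\|\|Y\|$, and $X\circ Y\succeq0$ if $X,Y\succeq0$.
- $\|X\|^2$ is at most the largest absolute row sum times the largest absolute column sum.
- $\|X\|_*$ is at most the sum of the absolute values of the entries.

The letters $C,c$ denote positive absolute constants that may change from line to line.

### B. Problem statement

We observe $n$ independent triples with law
$$q(y_1,y_2,y_3)=\sum_{x\in[L]}p(x)\,w_1(y_1|x)\,w_2(y_2|x)\,w_3(y_3|x),\tag{1}$$
and want to estimate $p^\downarrow$. The usual inversion starts by inverting a pair marginal of $q$. For $n=o(L)$ its empirical version has rank $o(L)$, so this route is closed.

Instead we estimate $\nu(s)$, one threshold at a time. Put $N=1/s$ and $D=N\operatorname{diag}(p)$. If $W_3$ is injective, then by Sylvester's law of inertia $\nu(s)$ is the number of positive eigenvalues of $W_3(D-I)W_3^\top$. We build a regularized substitute for this matrix from $q$ alone. An error of $\varepsilon N$ in the count is acceptable, so we may disregard errors of small rank as well as errors of small norm. This freedom lets us replace the count by a polynomial in $q$ of degree $O(\log n)$, which can be estimated without bias.

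### C. Matrices up to small rank and small norm

Fix $N\ge1$. Let $\rho(X)$ be the least $\delta\in[0,1]$ such that $X$ has at most $\delta N$ singular values above $\delta$, and let $\rho(X)=1$ if there is none. For $\delta<1$, we have $\rho(X)\le\delta$ exactly when
$$X=X'+X'',\qquad \operatorname{rank}X'\le\delta N,\qquad\|X''\|\le\delta.\tag{2}$$
Truncating the singular value decomposition gives such a splitting with $\|X'\|\le\|X\|$, and with both parts symmetric if $X$ is.

For $b\ge1$, call $X$ *$b$-tame* if for every $r\in(0,1]$ it has at most $rN$ singular values above $b/r$. A matrix of norm at most $b$ is $b$-tame. A matrix with $\|X\|_*\le N$ or $\|X\|_F^2\le N$ is $1$-tame. Finally, for $0<\lambda\le1$ let
$$R_\lambda(X)=X^\top(XX^\top+\lambda^2I)^{-1}.$$

**Lemma 1.**

(a) *$\rho$ is subadditive and invariant under transposition. Moreover $\rho(YXY')\le\max\{1,\|Y\|\|Y'\|\}\rho(X)$ and*
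$$\rho(X)\le\min\bigl\{\|X\|,\ (\|X\|_*/N)^{1/2},\ (\|X\|_F^2/N)^{1/3}\bigr\}.$$

(b) *If $X_1,X_2,X_3$ are $b$-tame and $\rho(\tilde X_j-X_j)\le\delta$ for each $j$, then*
$$\rho(\tilde X_1\tilde X_2\tilde X_3-X_1X_2X_3)\le9b^2\delta^{1/3}.$$
*In particular $\rho(X_1YX_3)\le9b^2\rho(Y)^{1/3}$.*

(c) *If $b\ge1$ and $\|X\|,\|Y\|\le b$, then $\rho(X\circ Y)\le2b^2\rho(X)^{1/3}$.*

(d) *We have $\|R_\lambda(X)\|\le1/(2\lambda)$, $\|X-XR_\lambda(X)X\|\le\lambda/2$ and*
$$\rho(R_\lambda(\tilde X)-R_\lambda(X))\le2\lambda^{-2}\rho(\tilde X-X).$$

*Proof.* Since $\rho\le1$, we may assume that the values of $\rho$ and $\delta$ on the right-hand sides are below $1$. Part (a) follows from (2) and Markov's inequality for the singular values.

For (b), take $\delta>0$ and put $r=\delta^{1/3}$. Up to rank $rN$, the matrix $X_j$ equals some $X_j^0$ of norm at most $b/r$. Up to rank $2rN$, the matrix $\tilde X_j$ equals $X_j^0+\Delta_j$ with $\|\Delta_j\|\le\delta$. So up to rank $9rN$, the difference of the products is a sum of seven terms, each of norm at most $\delta(b/r)^2=b^2r$. The special case is $X_2=0$.

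For (c), split $X$ as in (2) with $\delta=\rho(X)$. Then $\|X'\circ Y\|_F^2\le b^4\delta N$ and $\|X''\circ Y\|\le b\delta$. Apply (a).

The norm bounds in (d) follow from the singular value decomposition. For the last claim, $R_\lambda(X)$ is the lower left block of the inverse of
$$\mathcal M=\begin{pmatrix}\lambda I&X\\-X^\top&\lambda I\end{pmatrix},$$
and $\|\mathcal M^{-1}\|\le1/\lambda$. Apply (a) to $\tilde{\mathcal M}^{-1}-\mathcal M^{-1}=\tilde{\mathcal M}^{-1}(\mathcal M-\tilde{\mathcal M})\mathcal M^{-1}$. ∎

## III. Definitions

**Definition 1.** A *system* consists of a distribution $p$ on $[L]$, where $L\ge2$, and channels $W_i$ from $[L]$ to finite sets $\mathcal Y_i$, $i=1,2,3$. An *observation* is a triple with law (1). Zero masses are allowed, and the sets $\mathcal Y_i$ may have any size.

**Definition 2.** Let $\kappa\ge1$ and $0<s\le1$. A channel with singular values $\sigma_1,\dots,\sigma_L$ is

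- *$\kappa$-invertible* if all $\sigma_j$ lie in $[1/\kappa,\kappa]$;
- *$\kappa$-invertible on average* if $\frac1L\sum_j\sigma_j^{-2}\le\kappa^2$;
- *$(\kappa,s)$-regular* if, for every $r\in(0,1]$, at most $r/s$ of the $\sigma_j$ lie outside $[r/\kappa,\kappa/r]$.

Each condition implies injectivity. The first implies the second, and implies the third for every $s$.

**Example 1 (Agents).** Let $W=Q(\gamma I+(1-\gamma)V)$, where $Q$ is a permutation matrix and $V$ is a channel on $[L]$. This agent uses the vocabulary $Q$, tells the truth with probability $\gamma$, and otherwise follows $V$.

If $V$ is doubly stochastic and $\gamma>1/2$, then $W$ is $(2\gamma-1)^{-1}$-invertible. If $V$ is doubly stochastic and $V+V^\top\succeq0$, as for uniform guessing, then $W$ is $\gamma^{-1}$-invertible for every $\gamma>0$.

If $V$ is arbitrary and $\gamma>1/2$, the Neumann series bounds the $\ell_1$ norms of the columns of $W^{-1}$ by $(2\gamma-1)^{-1}$. So $W$ is $(2\gamma-1)^{-1}$-invertible on average.

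**Example 2 (Two agents).** The failure of two agents noted in [1] persists for every $\kappa>1$. Let $p=(\frac12,\frac12)$, let the first agent be exact, and let the second turn letter $2$ into letter $1$ with probability $\eta$. The same pair law arises from the source $(\frac{1+\eta}2,\frac{1-\eta}2)$ if the second agent is exact and the first turns $1$ into $2$ with probability $\eta/(1+\eta)$. For small $\eta$ all four channels are $\kappa$-invertible.

## IV. Main results

Throughout, $\kappa\ge1$ and $0<\varepsilon\le1/2$. The estimators know the numerical parameters in each statement, but not $p$ or the channels. Those of Theorems 1–3 use $n^{O(1)}$ arithmetic operations, with an absolute exponent.

**Theorem 1 (Truth at the noiseless rate).** *There is an absolute constant $a$ with the following property. If*
$$n\ge\left(\frac\kappa\varepsilon\right)^a\frac L{\log L},$$
*then there are estimators $\hat p$ and $\hat H$, based on $n$ observations, such that for every system with $\kappa$-invertible channels*
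$$\mathbb E\|\hat p-p^\downarrow\|_1\le\varepsilon,\qquad\mathbb E|\hat H-H(p)|\le\varepsilon.$$

Under the much weaker assumption of invertibility on average, the small probabilities can still be recovered.

**Theorem 2 (Invertibility on average).** *There is an absolute constant $a$ with the following property. If $b\ge1$ and $n\ge(b\kappa/\varepsilon)^aL/\log L$, then there is an estimator $\hat p$ such that, for every system whose channels are $\kappa$-invertible on average,*
$$\mathbb E\sum_{k=1}^L\bigl|\hat p(k)-\min\{p^\downarrow(k),b/L\}\bigr|\le\varepsilon.$$
*With $b=1$ this gives the $\ell_1$ distance of $p$ from the uniform distribution with expected error at most $2\varepsilon$. If all nonzero masses are at least $1/L$, it gives the support size with expected error at most $\varepsilon L$.*

**Remark 1 (Optimality).** For identity channels the observations are plain samples from $p$. There is a constant $c>0$ such that, for large $L$ and $n\le cL/\log L$ such samples, every estimator has worst-case expected error at least $c$. This holds for $p^\downarrow$ in $\ell_1$ [12, Theorem 1], for $H(p)$ [8], [10], and for the support size divided by $L$ when nonzero masses are at least $1/L$ [8], [11]. So for fixed $\kappa$, $b$ and small fixed $\varepsilon$, both theorems have the optimal order in $L$.

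Both follow from a statement in which no alphabet size appears.

**Theorem 3 (Counting hidden letters).** *There is an absolute constant $a_0$ with the following property. If $0<s\le1$ and*
$$s\,n\log n\ge(\kappa/\varepsilon)^{a_0},$$
*then there is an estimator $\hat\nu(s)\in[0,1/s]$, based on $n$ observations, such that for every system with $(\kappa,s)$-regular channels, with probability at least $1-\varepsilon$,*
$$\nu((1+\varepsilon)s)-\varepsilon/s\ \le\ \hat\nu(s)\ \le\ \nu(s)+\varepsilon/s.$$

The last theorem shows that the agents remain unknown at these sample sizes, and that the cutoff $b/L$ in Theorem 2 cannot be dropped.

**Theorem 4 (What cannot be deduced).** *Let $L\ge4$ be even.*

(a) *Let $p$ be uniform, $W_2=W_3=I$ and $n\le L^2/4$. For every estimator $\hat W_1$ there is a $3$-invertible channel $W_1$ on $[L]$ with*
$$\mathbb E\,\frac1L\sum_{x,y}|\hat w_1(y|x)-w_1(y|x)|\ge\frac18.$$

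(b) *There is an absolute constant $\kappa_0$ such that, for $n\le(L-2)/4$, every estimator of $p^\downarrow$ or of $H(p)$ has expected error at least $1/6$ on some system whose channels act on $[L]$ and are $\kappa_0$-invertible on average.*

## V. Proofs

We first deduce Theorems 1 and 2 from Theorem 3.

### Proof of Theorem 1

Put
$$C_0=2+10\sum_{j\ge0}(j+2)2^{-j/a_0},\qquad\varepsilon_j=\frac{\varepsilon}{C_0}2^{-j/a_0},\qquad s_0=\frac{\varepsilon_0}L.$$
Divide $I_j=[2^js_0,2^{j+1}s_0)$ into $\lceil1/\varepsilon_j\rceil$ equal cells. At each left endpoint $s<1$, apply Theorem 3 with accuracy $\varepsilon_j$, always to the same observations.

All these applications are valid if $s_0n\log n\ge(\kappa/\varepsilon_0)^{a_0}$. Since $\log L\le\sqrt L$, our hypothesis gives $n\log n\ge(\kappa/\varepsilon)^aL/2$. This suffices for large $a$, because $\kappa/\varepsilon\ge2$.

For $t<1$ in the cell starting at $s$, let $\bar\nu(t)$ be $\hat\nu(s)$ rounded to a nearest integer. Set $\bar\nu=0$ outside $[s_0,1)$. We have $s\le t\le(1+\varepsilon_j)s$, and a failure in Theorem 3 causes an error of at most $1/s$. Therefore
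$$\mathbb E|\hat\nu(s)-\nu(t)|\le\nu\Bigl(\frac t{1+\varepsilon_j}\Bigr)-\nu((1+\varepsilon_j)t)+\frac{3\varepsilon_j}t.$$
Since $\int_0^\infty\nu=1$, the difference of the first two terms has integral at most $2\varepsilon_j$. Rounding at most doubles the error, so
$$\mathbb E\int_{I_j}|\bar\nu-\nu|\le10\varepsilon_j.\tag{3}$$

The number $p^\downarrow(k)$ is the length of $\{t>0:\nu(t)\ge k\}$. Define $\hat p(k)$ in the same way from $\bar\nu$. Then
$$\mathbb E\|\hat p-p^\downarrow\|_1\le\mathbb E\int_0^1|\bar\nu-\nu|\le Ls_0+10\sum_j\varepsilon_j\le\varepsilon.$$
For the entropy, integration letter by letter gives
$$H(p)=\log\frac1{s_0}-\int_0^1\nu(t)\Bigl(1+\log\frac t{s_0}\Bigr)dt.$$
Define $\hat H$ by substituting $\bar\nu$. The interval $(0,s_0)$ contributes an error of at most $2Ls_0$, and the weight on $I_j$ is at most $j+2$. By (3) the expected error is at most $C_0\varepsilon_0=\varepsilon$. The number of cells is polynomial in $n$. ∎

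### Proof of Theorem 2

Let $\kappa'=\kappa\sqrt{2b}$ and $s\le\min\{1,b/L\}$. Every channel satisfies $\sum_j\sigma_j^2\le L$, and by assumption $\sum_j\sigma_j^{-2}\le\kappa^2L$. So the number of singular values outside $[r/\kappa',\kappa'/r]$ is at most
$$2\kappa^2Lr^2/\kappa'^2\le r/s.$$
Thus the channels are $(\kappa',s)$-regular. Repeat the previous proof with $\kappa'$, setting both $\nu$ and $\bar\nu$ to zero for $t\ge b/L$. This proves the main assertion.

Put $\Sigma=\sum_x\min\{p(x),1/L\}$. The distance from uniformity is $2-2\Sigma$, and under the stated condition the support size is $L\Sigma$. ∎

### Proof of Theorem 3

Put
$$N=1/s,\qquad h=\lceil100\kappa/\varepsilon\rceil,\qquad z=sn\log n.$$
Since $h\le(\kappa/\varepsilon)^8$, it suffices to prove the result with $2n$ observations, assuming that $z$ exceeds a sufficiently large absolute power of $h$. We use Lemma 1 with this $N$. By regularity, $W_i$ and $W_i^+$ are $\kappa$-tame, and $W_i^+W_i=I$.

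For a real array $Z$ on $\mathcal Y_1\times\mathcal Y_2\times\mathcal Y_3$, let $u_i(Z;y)$ be its one-index marginals and $P_{ij}(Z)$ its two-index marginal matrices. Let $T(Z)$ be $Z$ written as a matrix with rows $y_3$ and columns $(y_1,y_2)$. We omit the argument when it is $Z_0=Nq$. With $D=N\operatorname{diag}(p)$, we then have
$$P_{ij}=W_iDW_j^\top\qquad(i\ne j).$$
The matrices $P_{ij}$ and $T$ have trace norm at most $N$. We also need the unobserved matrices $S_i=W_iDW_i^\top$.

A *damping of level $M$* for agent $i$ is a diagonal matrix $\Omega$ with entries $\omega(y)\in[0,1]$ such that
$$\omega(y)u_i(y)\le M\ \text{ for all }y,\qquad\operatorname{tr}(I-\Omega)\le3N/M.$$
By Lemma 1(a), it satisfies $\rho(I-\Omega)\le\sqrt{3/M}$.

#### Step 1. A matrix that counts

**Lemma 2.** *There are absolute integers $1\le a_1\le a_2$ such that the following holds with*
$$\theta=h^{-5},\qquad\lambda=h^{-2a_1},\qquad\mu=h^{-2a_2},\qquad\delta=\mu^{11}.$$
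*Let $\Omega_1,\Omega_2$ be dampings of level $1/\lambda$ for agents $1,2$, and let $\bar T=T(\Omega_1\otimes\Omega_2)$. Suppose that*
$$\rho(\tilde P_{ij}-P_{ij})\le\delta\quad(i\ne j),\qquad\rho(\tilde T-\bar T)\le\delta.\tag{4}$$
*With $(i,j,k)$ running through the cyclic shifts of $(1,2,3)$, put*
$$\begin{aligned}
\tilde S_i&=\tilde P_{ij}\,\tilde R_\mu(\tilde P_{kj})\,\tilde P_{ki},\\
\tilde K_i&=\tilde R_\lambda(\Omega_i\tilde S_i\Omega_i+\lambda I)\qquad(i=1,2),\\
\tilde A&=\text{the symmetric part of }\ \tilde S_3-\tilde T(\tilde K_1\otimes\tilde K_2)\tilde T^\top.
\end{aligned}\tag{5}$$
*Here each $\tilde R(\cdot)$ is any matrix within $\delta$ of the corresponding $R(\cdot)$ in operator norm. Then every function $\phi$ with $\mathbf 1_{(3\theta,\infty)}\le\phi\le\mathbf 1_{(2\theta,\infty)}$ satisfies*
$$\nu((1+\varepsilon)s)-2N/h\le\operatorname{tr}\phi(\tilde A)\le\nu(s)+2N/h.\tag{6}$$

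*Proof.* We begin with an ideal version of $\tilde A$. Let $U_i=\Omega_iW_iD^{1/2}$ for $i=1,2$. By Jensen's inequality,
$$\|U_i^\top f\|^2\le\sum_yu_i(y)\omega_i(y)^2f(y)^2,$$
so $\|U_i\|^2\le1/\lambda$. Since $\bar T=\sum_xW_3e_x(U_1e_x\otimes U_2e_x)^\top$, all matrices $X_1,X_2$ of the right sizes satisfy
$$\bar T(X_1\otimes X_2)\bar T^\top=W_3\bigl((U_1^\top X_1U_1)\circ(U_2^\top X_2U_2)\bigr)W_3^\top.\tag{7}$$

Put $K_i=R_\lambda(\Omega_iS_i\Omega_i+\lambda I)$ and $E_i=U_i^\top K_iU_i$. Then $K_i=g(U_iU_i^\top)$, where
$$1/g(x)=x+\lambda+\frac{\lambda^2}{x+\lambda}\in[x+\lambda,\,x+2\lambda]\qquad(x\ge0).$$
It follows that $0\preceq E_i\preceq I$ and
$$\|U_i(I-E_i)\|^2\le\|U_i(I-E_i)U_i^\top\|\le\sup_{x\ge0}\bigl(x-x^2g(x)\bigr)\le2\lambda.\tag{8}$$
Let $\Gamma=E_1\circ E_2$, so that $0\preceq\Gamma\preceq I$. By (7), the ideal matrix is
$$A=S_3-\bar T(K_1\otimes K_2)\bar T^\top=W_3(D-\Gamma)W_3^\top.$$

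*$A$ has enough large eigenvalues.* At most $N/h$ singular values of $W_3$ lie below $1/(h\kappa)$. Consider the vectors $v$ that are supported on $\{x:D_{xx}>1+\varepsilon\}$ and orthogonal to the corresponding right singular vectors. They form a space of dimension at least $\nu((1+\varepsilon)s)-N/h$.

For $f=(W_3^+)^\top v$ we have $W_3^\top f=v$ and $\|f\|\le h^2\|v\|$. Hence
$$f^\top Af\ge\varepsilon\|v\|^2\ge100\theta\|f\|^2.$$
So $A$ has at least $\nu((1+\varepsilon)s)-N/h$ eigenvalues above $4\theta$.

*$A$ does not have too many.* Write
$$D^{1/2}(I-E_i)=W_i^+\cdot U_i(I-E_i)\cdot I+W_i^+\cdot(I-\Omega_i)\cdot W_iD^{1/2}(I-E_i).$$
Both middle factors have $\rho\le\sqrt{3\lambda}$, by (8) and the damping property. The outer factors are $\kappa$-tame; for the last one, use $\|W_iD^{1/2}\|_F^2\le N$. Lemma 1(b) gives
$$\rho(D^{1/2}(I-E_i))\le22\kappa^2\lambda^{1/6}.$$

Let $\tau=\lambda^{1/6}$, let $\Pi$ project onto the coordinates with $D_{xx}\ge\tau$, and let $\Pi^\perp=I-\Pi$. The matrices $G_i=\Pi(I-E_i)$ have norm at most $1$, and $\rho(G_i)\le22\kappa^2\lambda^{1/12}$ by Lemma 1(a). Since
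$$\Pi(I-\Gamma)=G_1\circ E_2+G_2\circ I,$$
Lemma 1(c) shows that the symmetric matrix
$$\Delta=\Gamma-\Pi-\Pi^\perp\Gamma\Pi^\perp=\Pi(\Gamma-I)+\Pi^\perp(\Gamma-I)\Pi$$
satisfies $\rho(\Delta)\le C\kappa^C\lambda^c$.

We have no approximation of $\Gamma$ on the remaining letters, but its positivity is enough. Using $\Pi^\perp\Gamma\Pi^\perp\succeq0$ and $D-\Pi\preceq(D-I)_++\tau I$, we get
$$A\preceq W_3(D-I)_+W_3^\top+W_3(\tau I-\Delta)W_3^\top.$$
The first term has rank $\nu(s)$. The second has $\rho\le C\kappa^C\lambda^c$ by Lemma 1(b). Fix $a_1$ so that this is at most $\theta$. Then $A$ has at most $\nu(s)+\theta N$ eigenvalues above $\theta$.

*$\tilde A$ is close to $A$.* Call a matrix *negligible* if its $\rho$ is at most $C(\kappa/\lambda)^C\mu^c$, with constants independent of $a_2$. We have the identity
$$S_i-P_{ij}R_\mu(P_{kj})P_{ki}=W_iW_k^+\bigl(P_{kj}-P_{kj}R_\mu(P_{kj})P_{kj}\bigr)(W_j^+)^\top W_i^\top.$$
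The bracket has norm at most $\mu/2$. Two applications of Lemma 1(b) show that the whole expression is negligible.

By (4) and Lemma 1(d), $\rho(\tilde R_\mu(\tilde P_{kj})-R_\mu(P_{kj}))\le3\mu^9$. Lemma 1(b) with $b=1/\mu$ then gives
$$\rho\bigl(\tilde S_i-P_{ij}R_\mu(P_{kj})P_{ki}\bigr)\le13\mu.$$
Thus $\tilde S_i-S_i$ is negligible. By Lemma 1(d), so is $\tilde K_i-K_i$, and $\|\tilde K_i\|\le1/\lambda$.

Consequently $\tilde E_i=U_i^\top\tilde K_iU_i$ has norm at most $\lambda^{-2}$ and differs negligibly from $E_i$. By Lemma 1(c), $\tilde E_1\circ\tilde E_2-\Gamma$ is negligible. By (7) and Lemma 1(b), so is
$$\bar T(\tilde K_1\otimes\tilde K_2-K_1\otimes K_2)\bar T^\top.$$
Finally, replacing $\bar T$ by $\tilde T$ in $\bar T(\tilde K_1\otimes\tilde K_2)\bar T^\top$ makes a negligible change, by Lemma 1(b) with $b=\lambda^{-2}$.

Hence $\tilde A-A$ is negligible. Fix $a_2$ so that $\rho(\tilde A-A)\le\theta$. By (2) and the min-max principle, $\tilde A$ has at most $\nu(s)+2\theta N$ eigenvalues above $2\theta$. It has at least $\nu((1+\varepsilon)s)-N/h-\theta N$ eigenvalues above $3\theta$. This proves (6). ∎

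#### Step 2. The pilot sample

We will choose a number $B$ with $nsB\ge16\log n$. Call $y\in\mathcal Y_i$ *heavy* if its frequency in the first $n$ observations exceeds $sB/2$, and *light* otherwise. Each agent has at most $2N/B$ heavy letters.

By the Chernoff bound, a letter with $u_i(y)>B$ is light with probability at most $e^{-nsB/8}\le n^{-2}$. Each agent has at most $n$ such letters. So, with probability at least $1-3/n$,
$$u_i(y)\le B\quad\text{for all light letters }y.\tag{9}$$
We condition on a pilot sample satisfying (9). Since $n\ge\sqrt z$, we may assume $3/n\le1/h$.

#### Step 3. The case $ns\ge\log n$

Take $B=1/\lambda$. The projection $\Omega_i$ onto the light letters is a damping of level $1/\lambda$. Let $\hat Z$ be $N$ times the empirical law of the remaining $n$ observations, and put
$$\tilde P_{ij}=P_{ij}(\hat Z),\qquad\tilde T=T(\hat Z)(\Omega_1\otimes\Omega_2).$$
Each error in (4) has expected squared Frobenius norm at most $N^2/n$. By Markov's inequality and Lemma 1(a), (4) fails with probability at most $4/(ns\delta^3)$. In this case $ns\ge\sqrt z$, so the probability is at most $1/h$ once $z$ is a large enough power of $h$.

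Compute (5) with $\tilde R=R$ and count the eigenvalues of $\tilde A$ above $2\theta$. With probability at least $1-2/h$, the count satisfies (6).

#### Step 4. The case $ns<\log n$: a polynomial

Here the empirical array need not satisfy (4). We instead approximate the count by a polynomial in $Z_0$. Put
$$d=\Bigl\lceil\sqrt{\tfrac{\log n}{ns}}\Bigr\rceil\le\frac{2\log n}{\sqrt z},\qquad M=\delta^{-8},\qquad B=Md^2.\tag{10}$$
This $B$ meets the requirement of Step 2.

The Fejér polynomial $f_\ell$, of degree $\ell-1$, is defined by
$$f_\ell(\sin^2\vartheta)=\Bigl(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Bigr)^2=\frac1{\ell^2}\sum_{j,j'=1}^\ell\cos2(j-j')\vartheta.$$
These expressions and $|\sin j\vartheta|\le|j\sin\vartheta|$ give, for $v\in[0,1]$,
$$0\le f_\ell(v)\le1,\qquad vf_\ell(v)\le\ell^{-2},\qquad1-f_\ell(v)\le\ell^2v.$$

Consider the diagonal matrix with entry $f_\ell(u_i(Z;y)/B)$ at light letters and $0$ at heavy letters. At $Z=Z_0$ it is a damping of level $B/\ell^2$, by (9) and the count of heavy letters. Call it $\Omega_i(Z)$ for $\ell=d\sqrt{M\lambda}$, which is an integer, and $\Omega_i'(Z)$ for $\ell=d$. The levels are $1/\lambda$ and $M$ respectively. Define
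$$\tilde P_{ij}(Z)=\Omega_i'(Z)P_{ij}(Z)\Omega_j'(Z),\qquad\tilde T(Z)=\Omega_3'(Z)T(Z)\bigl(\Omega_1(Z)\otimes\Omega_2(Z)\bigr).$$

At $Z_0$, Lemma 1(b) bounds the errors in (4) by $9(3/M)^{1/6}\le\delta$. At that point these matrices are nonnegative, with row and column sums at most $M$ and total sum at most $N$. So their operator norms are at most $M$ and their trace norms at most $N$. For any admissible choice of $\tilde R$ in (5), it follows that at $Z_0$
$$\|\tilde S_i\|\le M^3,\qquad\|\tilde A\|\le2M^3,\qquad\|\tilde A\|_*\le2M^2N.$$

Let $\phi$ rise linearly from $0$ at $2\theta$ to $1$ at $3\theta$ and be constant on either side. Choose three polynomials as follows.

| Polynomial | Approximates | On | Within |
|---|---|---|---|
| $\pi_\mu$ | $1/(x+\mu^2)$ | $[0,M^2]$ | $\delta/M$ |
| $\pi_\lambda$ | $1/(x+\lambda^2)$ | $[0,4M^6]$ | $\delta/(2M^3)$ |
| $\psi$ | $\phi(x)/x$, set to $0$ at $0$ | $[-2M^3,2M^3]$ | $1/(2hM^2)$ |

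The Bernstein polynomial of degree $k$ approximates a $\beta$-Lipschitz function on an interval of length $t$ to within $\beta t/(2\sqrt k)$. All lengths, suprema, Lipschitz constants and inverse accuracies here are at most $h^C$. We may therefore take polynomials of degree at most $h^C$ that are bounded by $h^C$ on their intervals.

In (5), use $\tilde R_\mu(X)=X^\top\pi_\mu(XX^\top)$ and $\tilde R_\lambda(X)=X^\top\pi_\lambda(XX^\top)$. These choices are admissible at $Z_0$. Then
$$F(Z)=\operatorname{tr}\bigl(\tilde A(Z)\,\psi(\tilde A(Z))\bigr)$$
is a polynomial in the entries of $Z$ that is known to the observer. Its degree is at most $h^Cd$, and $F(0)=0$. The trace norm bound gives $|F(Z_0)-\operatorname{tr}\phi(\tilde A(Z_0))|\le N/h$. By Lemma 2,
$$\nu((1+\varepsilon)s)-3N/h\le F(Z_0)\le\nu(s)+3N/h.\tag{11}$$

#### Step 5. The size of the polynomial

For a polynomial, or a matrix of polynomials, let $\sharp$ denote the replacement of all coefficients by their absolute values. Let $\partial_{\mathbf y}$ be the derivative with respect to the entry $Z(\mathbf y)$. Let $\mathcal Z$ be the convex set of nonnegative arrays with $u_i(Z;y)\le2B$ at all light letters.

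For a matrix $X$ of polynomials, define two suprema over $Z\in\mathcal Z$:

- $\alpha(X)$ is the supremum of the row and column sums of $X^\sharp(Z)$.
- $\beta(X)$ is the supremum, also over $\mathbf y$, of the sum of all entries of $\partial_{\mathbf y}X^\sharp(Z)$.

Put $\langle X\rangle=\alpha(X)+\beta(X)$. This quantity is subadditive and invariant under transposition, and $\langle I\rangle=1$. It is also submultiplicative, because
$$\alpha(XY)\le\alpha(X)\alpha(Y),\qquad\beta(XY)\le\beta(X)\alpha(Y)+\alpha(X)\beta(Y).$$

A univariate polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ has absolute coefficient sum at most $3\cdot6^k$. Indeed, its coefficients in the shifted Chebyshev basis are at most $2$ in absolute value, and the $j$th basis polynomial has absolute coefficient sum at most $6^j$. Hence $\pi_\mu,\pi_\lambda,\psi$ have absolute coefficient sums at most $\exp(h^C)$.

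The same fact applies to $f_\ell$. Each variable $Z(\mathbf y)$ occurs in at most one diagonal entry of $\Omega_i$ or $\Omega_i'$, so
$$\langle\Omega_i\rangle,\ \langle\Omega_i'\rangle\le\exp(h^Cd).$$

The dampings vanish at heavy letters. In the formulas for $\tilde P_{ij}$ and $\tilde T$ we may therefore set to zero every row and column of $P_{ij}(Z)$ and $T(Z)$ whose index contains a heavy letter. Call the results $P_{ij}^\circ$ and $T^\circ$. Clearly $\langle P_{ij}^\circ\rangle\le2B+1$. We claim also that
$$\bigl\langle T^\circ(X_1\otimes X_2)T^{\circ\top}\bigr\rangle\le16B^2\langle X_1\rangle\langle X_2\rangle.\tag{12}$$

To see this, count in units of $\langle X_1\rangle\langle X_2\rangle$. The row and column sums contribute at most $4B^2$. A derivative falling on either copy of $T^\circ$ contributes at most $2B$. Writing $\zeta$ for the column sums of $T^\circ$, a derivative falling on $X_1$ gives
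$$\sum\zeta(y_1,y_2)\,\partial_{\mathbf y}X_1^\sharp(y_1,y_1')\,X_2^\sharp(y_2,y_2')\,\zeta(y_1',y_2').$$
This contributes at most $4B^2$, because the entries of $X_2^\sharp$ are at most $\langle X_2\rangle$ and $\sum_{y_2}\zeta(y_1,y_2)\le2B$. The case of $X_2$ is symmetric, and (12) follows.

Apply these rules along (5), using (12) with $X_i=\Omega_i\tilde K_i\Omega_i$. There are three nested substitutions into polynomials of degree at most $h^C$, so $\langle\tilde A\psi(\tilde A)\rangle\le\exp(h^Cd)$. Hence there is an absolute integer $a_3\ge1$ such that $m=h^{a_3}d$ satisfies
$$\deg F\le m,\qquad B\le e^m,\qquad\partial_{\mathbf y}F^\sharp\le e^m\ \text{ on }\mathcal Z.\tag{13}$$
By (10), we have $m\le(\log n)/8$ as soon as $z\ge256h^{2a_3}$.

We need two consequences of (13). Integrating along the segment from $0$ to $Z_0$ gives $F^\sharp(Z_0)\le Ne^m$. Write $(m)_k=m!/(m-k)!$ for $1\le k\le m$. Euler's identity, applied to each homogeneous part of $F^\sharp$, then gives
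$$\sum_{\mathbf y_1,\dots,\mathbf y_k}Z_0(\mathbf y_1)\cdots Z_0(\mathbf y_k)\,\bigl|\partial_{\mathbf y_1}\cdots\partial_{\mathbf y_k}F(Z_0)\bigr|\le(m)_kNe^m.\tag{14}$$

Next, by (9), $Z_0+\sum_{j=1}^kt_je_{\mathbf y_j}$ lies in $\mathcal Z$ for $0\le t_j\le B/m$. The increment of $F^\sharp$ from $Z_0$ to this point is at most $Be^m$. It is a polynomial in $t_1,\dots,t_k$ with nonnegative coefficients. Bounding its coefficient of $t_1\cdots t_k$ gives
$$\bigl|\partial_{\mathbf y_1}\cdots\partial_{\mathbf y_k}F(Z_0)\bigr|\le(m/B)^kBe^m.\tag{15}$$

#### Step 6. Estimating the polynomial

From the remaining observations form $m$ disjoint batches of size $n'=\lfloor n/m\rfloor\ge n/(2m)$. Let $\hat Z_j$ be $N$ times the empirical law of batch $j$. Put
$$\hat F=\frac1{m!}\sum_{\emptyset\ne J\subseteq[m]}(-1)^{m-|J|}\,|J|^m\,F\Bigl(\frac1{|J|}\sum_{j\in J}\hat Z_j\Bigr).$$
By the polarization identity, this is the symmetric $m$-linear form of the homogeneous polynomial $(t,Z)\mapsto t^mF(Z/t)$, evaluated at the points $(1,\hat Z_j)$. Expanding in $\Delta_j=\hat Z_j-Z_0$ gives
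$$\hat F=F(Z_0)+\sum_{\emptyset\ne J\subseteq[m]}\frac1{(m)_{|J|}}\,\nabla^{|J|}F(Z_0)[\Delta_j:j\in J].$$

The $\Delta_j$ are independent and centered, so the terms of the sum are centered and uncorrelated. Each $\Delta_j$ has covariance at most $(N/n')\operatorname{diag}(Z_0)$ in the semidefinite order, and this bound passes to tensor products. By (14) and (15),
$$\mathbb E\bigl(\nabla^kF(Z_0)[\Delta_1,\dots,\Delta_k]\bigr)^2\le\Bigl(\frac{Nm}{n'B}\Bigr)^k(m)_k\,NBe^{2m}.$$
Moreover $Nm/(n'B)\le2m^2/(nsB)\le m$. Therefore
$$\mathbb E(\hat F-F(Z_0))^2\le NBe^{2m}\sum_{k=1}^m\frac{m^k}{k!}\le Ne^{4m}\le N\sqrt n.$$
Since $N>n/\log n$ and $h\le(\log n)/8$, Chebyshev's inequality gives
$$\mathbb P\bigl(|\hat F-F(Z_0)|>N/h\bigr)\le\frac{h^2\log n}{\sqrt n}\le\frac1h.$$

Together with (11) and Step 3, this gives in both cases an additive error of at most $4N/h\le\varepsilon/s$, with probability at least $1-2/h\ge1-\varepsilon$. Clipping the estimate to $[0,N]$ preserves the bounds.

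It remains to count operations. Letters absent from the observations give zero rows and columns in $\tilde P_{ij}$, $\tilde T$ and $\tilde A$, and a separate diagonal block in $\tilde K_i$. They can be omitted, so all matrices have at most $n^2$ rows and columns. The count in Step 3 is obtained by symmetric Gaussian elimination. Step 6 needs at most $2^m\le n$ evaluations of $F$, each through (5). ∎

### Proof of Theorem 4

(a) Group $[L]$ into $L/2$ pairs. For each $x$, select one letter from every pair by independent fair bits, and let column $x$ of $V$ be uniform on the selected letters. The row sums of $V$ are at most $2$, so $\|V\|\le\sqrt2$. Hence $W_1=\frac34I+\frac14V$ is $3$-invertible.

Tell the observer in which observations the branch $V$ was used. Each observation then reveals at most one of the $L^2/2$ bits, at a position independent of their values. At least $L^2/4$ bits remain fair given the data. Each of them moves mass $1/(2L)$ between two entries of $W_1$, and so contributes expected error at least $1/(2L)$. Summing and dividing by $L$ gives $1/8$.

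(b) Group $\{3,\dots,L\}$ into $\ell=(L-2)/2$ pairs. Let $\xi$ vanish on $\{1,2\}$ and take the values $+1,-1$ on each pair, in independent uniformly random order. Put $J_1=\{\xi=1\}$ and $J_2=\{\xi=-1\}$, and let $v_j$ be the uniform distribution on $J_j$. For $j=1,2$ define
$$W^\xi e_j=\tfrac14(e_1+e_2)+\tfrac12v_j,\qquad W^\xi e_x=\tfrac34e_x+\tfrac14e_j\quad(x\in J_j).$$

On the span of $e_1,e_2,v_1,v_2$, this channel acts by a fixed matrix of determinant $-1/32$. It multiplies $e_x-v_j$ by $3/4$ for $x\in J_j$. So it is invertible, and the columns of its inverse have $\ell_1$ norm bounded by an absolute constant.

The same is true of the channel $W'$ that fixes $e_x$ for $x\ne1$ and maps $e_1$ to $w=\frac14(e_1+e_2+v_1+v_2)$. Note that $w$ does not depend on $\xi$. Both channels are $\kappa_0$-invertible on average for an absolute $\kappa_0$.

Compare $p=\frac12(e_1+e_2)$, seen through three copies of $W^\xi$, with $p'=e_1$, seen through three copies of $W'$. Their output laws satisfy $q'=w^{\otimes3}$ and
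$$q_\xi/q'=1+\xi(y_1)\xi(y_2)+\xi(y_1)\xi(y_3)+\xi(y_2)\xi(y_3).$$
Let $\xi'$ be an independent copy of $\xi$, and put $\eta=\sum_yw(y)\xi(y)\xi'(y)$. This is a sum of $\ell$ independent fair signs divided by $2\ell$, so it is subgaussian with variance parameter $1/(4\ell)$. For $n\le\ell/2$,
$$1+\chi^2\bigl(\mathbb E_\xi\,q_\xi^{\otimes n}\,\big\|\,q'^{\otimes n}\bigr)=\mathbb E(1+3\eta^2)^n\le\mathbb Ee^{3n\eta^2}\le\Bigl(1-\frac{3n}{2\ell}\Bigr)^{-1/2}\le2.$$
The total variation distance is thus at most $1/2$. The sorted sources differ by $1$ in $\ell_1$, and their entropies differ by $\log2$. By Le Cam's two-point bound, the worst-case expected errors are at least $1/4$ and $(\log2)/4$. Both exceed $1/6$. ∎

## VI. Appendix: hypothesis testing under unknown noise

It is observed in [1] that the worst-case divergence between two hypotheses on the source vanishes if all invertible channels are admitted. For $\kappa$-invertible channels, Theorem 1 gives a test whose error decays exponentially from a sublinear sample size on.

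**Corollary.** *Let $r,r'$ be distributions on $[L]$ with $\|r^\downarrow-r'^\downarrow\|_1\ge8\varepsilon$, and let $n_0=\lceil(\kappa/\varepsilon)^aL/\log L\rceil$, with $a$ from Theorem 1. There is a test of $p^\downarrow=r^\downarrow$ against $p^\downarrow=r'^\downarrow$ whose error probabilities are at most $\exp(-\lfloor n/n_0\rfloor/8)$ for all $\kappa$-invertible channels.*

*Proof.* On each block of $n_0$ observations, choose the hypothesis nearer to $\hat p$. By Markov's inequality this is wrong with probability at most $1/4$. Take a majority vote and apply Hoeffding's inequality. ∎

## VII. Open problems

*Accuracy.* Our exponent $a$ is large. Without noise, the leading error term for $p^\downarrow$ on large alphabets is $\sqrt{L/(n\log n)}$ [12]. We do not know whether unknown $\kappa$-invertible noise changes this by more than a factor depending on $\kappa$.

*The class of channels.* Theorem 1 bounds the singular values on both sides, and Theorem 4(b) shows that invertibility on average is too weak. Does a lower bound on the smallest singular value suffice? Does it suffice that every agent tells the truth with probability at least $2/3$ on every letter?

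*Testing.* Some hypotheses, such as uniformity, can be tested from order $\sqrt L$ clean samples. It is open whether such rates survive unknown noise.

*Activation.* Since the output alphabets are arbitrary, our results apply to any number of agents that can be pooled into three known groups with $\kappa$-invertible joint channels. The sample complexity is open when invertibility arises only through many parallel uses of a poor channel, as in [1, Theorem 4].
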